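# A Short Proof of the Composition Rules for Sensitivity in Monotone Co-Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In monotone co-design, one can linearize a composite system or compose the linearizations of its blocks. Bonomi et al. compared these constructions at operating points interior to the admissible box. They agree for union, and for parallel and intersection under semidifferentiability. For series, semidifferentiability gives one inclusion and convexity gives the other. For feedback, they agree if the block is convex and has an interior point that closes the loop. We give a short, self-contained proof of these rules. Union follows from the definitions, and one elementary lemma settles the other four operations together. No calculus theorem for tangent cones is imported. For parallel and intersection, the proof needs semidifferentiability of only one block.

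**Index Terms:** Co-design, sensitivity analysis, tangent cones, semidifferentiability, compositional methods.

## I. Introduction

A modular model is most useful when questions about the whole system can be answered block by block. Monotone co-design [1], [2] achieves this for feasibility. Each block is a design problem (DP), which records the resources that suffice for a given functionality, and five operations assemble blocks into systems.

Bonomi, Terpin, Cai, Huang, Alharbi, and Zardini [3] extended this approach to sensitivity. They attach a tangential design problem (TDP) to each feasible point, and give conditions in Theorem 5.3 under which this construction commutes with the five operations. Their proof, the only earlier one we know, treats each operation separately. It takes rules for unions, products, convex intersections, and compositions of pseudo-convex maps from Aubin and Frankowska [4], and a rule for linear images from Rockafellar and Wets [5]. It also relies on several auxiliary lemmas, one of which requires a second pass through all five operations.

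The surrounding calculus is well developed. Semidifferentiability goes back to Penot [6], and Li, Meng, and Penot [7] give general rules for derivatives of set-valued maps. Reducing such rules to intersections and images of sets is a standard strategy [8], [9], which [3] uses for feedback. The difficulty lies in the intersection: a direction can be tangent to two sets along sequences that have no point in common.

Can one argument remove this difficulty for all the operations?

We show that it can. Each regularity hypothesis in [3] supplies a direction of *slack* for one block. After an arbitrarily small tilt in that direction, a tangent vector is feasible for that block along every approximating sequence. We may therefore use whichever sequence the other constraint provides.

### A. Problem setup

Let $S$ be obtained from closed DPs in Euclidean boxes by one composition operation, and let $z\in S$ be interior to its box. We compare the TDP $S^T_z$ with the set $C$ obtained by composing the TDPs of the blocks.

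### B. Main results

**C1.** We prove all of [3, Theorem 5.3] from the definitions and one lemma (Lemma 3.3 and Theorem 4.2). The equality $C=S^T_z$ always holds for union. It holds for parallel and intersection if one block has a semidifferentiable query. For series, $C\subseteq S^T_z$ if at each realization a semidifferentiable query takes the shared variable as an input, with equality if both blocks are also convex. For feedback, equality holds for a convex block with an interior point that closes the loop.

**C2.** The same argument applies to acyclic networks whose functionality-to-resource queries are semidifferentiable at a realization of a box-interior point. It gives an inclusion in general, and equality up to closure for convex blocks (Corollary 4.4).

Independently, Appendix A gives a short proof that $C$ is always a TDP [3, Theorem 4.5].

The ingredients are classical. The conclusion of Lemma 3.3 is membership in the cone of interior directions of Dubovitskii and Milyutin [10], whose use for intersections is well known [4, Chapter 4]. Its convex case is a variant of the line-segment principle [11, Theorem 6.1]. Its other case absorbs errors by monotonicity, as the intersection argument in [3] does with a componentwise maximum. Our contribution is to reduce the four nontrivial rules to this one property.

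## II. Preliminaries

### A. Notation and conventions

A *box* is a product of compact intervals of positive length, with dimension zero allowed. Vector inequalities are componentwise. Cones contain $0$ and need not be convex. We regroup coordinates without comment.

### B. Background on monotone co-design

*What is a block?* Let $X=\mathcal F\times\Theta\times\mathcal R$ be a box of functionalities, parameters, and resources. Its *ordering cone* is $K=\mathbb R_-^{n_f}\times\{0\}\times\mathbb R_+^{n_r}$. The letters $X$ and $K$ always refer to the DP at hand.

**Definition 2.1 (Design problem).** A DP is a closed set $\mathbf d\subseteq X$ such that
$$(\mathbf d+K)\cap X\subseteq\mathbf d. \tag{1}$$

We call $z\in\mathbf d$ *box-interior* if $z\in\operatorname{int}X$. A *query* declares some functionality and resource coordinates to be outputs $y$. All other coordinates, including the parameters, are inputs $x$. The query is the set-valued map $x\mapsto\{y\mid(x,y)\in\mathbf d\}$.

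*How are blocks combined?*

**Definition 2.2 (Composition operations).** The *parallel* composite is $\mathbf d_1\times\mathbf d_2$. For DPs in the same box, the *intersection* and *union* are $\mathbf d_1\cap\mathbf d_2$ and $\mathbf d_1\cup\mathbf d_2$. The *series* and *feedback* composites are, respectively,
$$\{(f,\theta_1,\theta_2,r)\mid\exists q:\ (f,\theta_1,q)\in\mathbf d_1,\ (q,\theta_2,r)\in\mathbf d_2\},$$
$$\{(f,\theta,r)\mid\exists q:\ ((f,q),\theta,(r,q))\in\mathbf d\}.$$
In each formula, the two occurrences of $q$ have the same box.

Each composite $S$ is compact and satisfies (1), so it is a DP. For series and feedback, a *realization* $\rho$ of $z\in S$ is $z$ completed by a value of $q$ that witnesses its membership. For the other operations, $\rho=z$.

### C. Background on variational analysis

**Definition 2.3 (Tangent cone).** For $z\in S\subseteq\mathbb R^n$, we write $v\in T_S(z)$ if there are $h_k\downarrow0$ and $v_k\to v$ with $z+h_kv_k\in S$.

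Three facts follow directly.

- **(T1)** $T_S(z)$ is a cone, is closed by a diagonal argument, and grows with $S$. If $\pi$ is linear, then $\pi T_S(z)\subseteq T_{\pi S}(\pi z)$.
- **(T2)** A closed cone containing $S-z$ contains $T_S(z)$, since it contains every $v_k$.
- **(T3)** If $S$ is convex, then $S-z\subseteq T_S(z)$: for $s\in S$, take $h_k=1/k$ and $v_k=s-z$.

**Definition 2.4 (Semidifferentiability [3, Definition 2.8]).** Split directions as $(a,b)$ according to the inputs and outputs of a query. The query is *semidifferentiable* at $z\in\mathbf d$ if:

1. every $a$ extends to some $(a,b)\in T_{\mathbf d}(z)$;
2. for all $(a,b)\in T_{\mathbf d}(z)$, $h_k\downarrow0$, and $a_k\to a$, there are $b_k\to b$ with $z+h_k(a_k,b_k)\in\mathbf d$ for large $k$.

The first condition forces each input coordinate of $z$ to be interior to its interval, because an endpoint would restrict the sign of that coordinate of $a$.

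## III. Tangential design problems and slack

### A. Tangential design problems

**Definition 3.1 (TDP [3, Definition 3.3]).** The TDP of $\mathbf d$ at $z\in\mathbf d$ is $\mathbf d^T_z=T_{\mathbf d}(z)+K$.

If $z$ is box-interior, then
$$\mathbf d^T_z=T_{\mathbf d}(z). \tag{2}$$
Indeed, let $z+h_kv_k\in\mathbf d$ be as in Definition 2.3, and let $\kappa\in K$. For large $k$, the point $z+h_k(v_k+\kappa)$ lies in $X$, and hence in $\mathbf d$ by (1). This is the argument of [3, Theorem 3.1].

**Definition 3.2 (Tangential composite [3, Definition 4.3]).** Let $\rho$ be a realization of $z\in S$. Take the TDPs of the blocks at the points specified by $\rho$, and apply to them the operation that defines $S$. Internal variations range over the whole Euclidean space, and a union uses only the blocks that contain $z$. Call the result $C_\rho$. The *tangential composite* at $z$ is $C=\operatorname{cl}\bigcup_\rho C_\rho$ for series and feedback, and $C=C_z$ otherwise.

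### B. Directions of slack

**Lemma 3.3 (Slack).** *Let $\mathbf d$ be a DP and $z\in\mathbf d$. Suppose that one of the following holds.*

*(a) The point $z$ is box-interior and a query is semidifferentiable at $z$. The vector $e\in K$ equals $-1$ on its functionality outputs, $+1$ on its resource outputs, and $0$ on its inputs.*

*(b) The set $\mathbf d$ is convex, and $e=p-z$ for some $p\in\operatorname{int}\mathbf d$.*

*Then, for every $v\in T_{\mathbf d}(z)$, every $\varepsilon>0$, and all sequences $h_k\downarrow0$ and $v_k\to v$,*
$$z+h_k(v_k+\varepsilon e)\in\mathbf d\qquad\text{for large }k.$$

*Proof.* (a) Write $v=(a,b)$ and $v_k=(a_k,b_k)$. Semidifferentiability gives $b_k'\to b$ with $z+h_k(a_k,b_k')\in\mathbf d$ for large $k$. The desired point is obtained from this one by adding $h_k\bigl(\varepsilon e+(0,b_k-b_k')\bigr)$, which lies in $K$ once $\|b_k-b_k'\|_\infty\le\varepsilon$. The desired point also tends to $z\in\operatorname{int}X$, so (1) applies.

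(b) Since $v$ is tangent, we can fix $h>0$ and $u$ with $z+hu\in\mathbf d$ and with $u$ so close to $v$ that $p+(v-u)/\varepsilon\in\operatorname{int}\mathbf d$. For large $k$, the point $p_k=p+(v_k-u)/\varepsilon$ lies in $\mathbf d$, and
$$z+h_k(v_k+\varepsilon e)=\Bigl(1-\frac{h_k}{h}-\varepsilon h_k\Bigr)z+\frac{h_k}{h}(z+hu)+\varepsilon h_k\,p_k$$
is a convex combination of points of $\mathbf d$. ∎

## IV. System-level sensitivity from local models

Feedback requires the same qualification as in [3].

**Assumption 4.1 (Interior point on the loop).** There is a point $p=((f,q_1),\theta,(r,q_2))\in\operatorname{int}\mathbf d$ with $q_1=q_2$.

**Theorem 4.2 (Composition rules).** *Let $S$ be a composite as in Definition 2.2, let $z\in S$ be box-interior, and let $C$ be the tangential composite at $z$.*

*(i) Parallel: If one block has a query that is semidifferentiable at its part of $z$, then $C=S^T_z$.*

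*(ii) Union: $C=S^T_z$.*

*(iii) Intersection: If one block has a query that is semidifferentiable at $z$, then $C=S^T_z$.*

*(iv) Series: Suppose that, at each realization of $z$, one block has a semidifferentiable query with $q$ among its inputs. Then $C\subseteq S^T_z$. If both blocks are also convex, then $C=S^T_z$.*

*(v) Feedback: If $\mathbf d$ is convex and Assumption 4.1 holds, then $C=S^T_z$.*

*In the convex cases of (iv) and (v), $C=\operatorname{cl}C_\rho$ for every realization $\rho$.*

This contains [3, Theorem 5.3]. There, the queries of all blocks are assumed semidifferentiable, and the query of the second series block has input $(q,\theta_2)$. In (v), we allow $q$ to lie on the boundary of its box. The conclusions concern sets, so they hold however the variations are later split into inputs and outputs.

*Proof.* For (ii), any sequence $z+h_kv_k\to z$ in $\mathbf d_1\cup\mathbf d_2$ has a subsequence in one block, and that block contains $z$ because it is closed. Hence $T_S(z)=\bigcup_{i:\,z\in\mathbf d_i}T_{\mathbf d_i}(z)$. Adding $K$ proves (ii). We treat the other four operations together.

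*Step 1: A common form.* In the Euclidean space of the variables $w$ below, define sets $A$ and $B$ by the stated conditions.

| Operation | Variables $w$ | $A$ | $B$ |
|---|---|---|---|
| Parallel | $(w_1,w_2)$ | $w_1\in\mathbf d_1$ | $w_2\in\mathbf d_2$ |
| Intersection | $(f,\theta,r)$ | $w\in\mathbf d_1$ | $w\in\mathbf d_2$ |
| Series | $(f,\theta_1,q,\theta_2,r)$ | $(f,\theta_1,q)\in\mathbf d_1$ | $(q,\theta_2,r)\in\mathbf d_2$ |
| Feedback | $((f,q_1),\theta,(r,q_2))$ | $q_2\le q_1$ | $w\in\mathbf d$ |

Let $\pi$ delete the internal variables $q$ or $q_1,q_2$, if there are any. Then $S=\pi(A\cap B)$. For feedback, this holds because (1) lets us lower $q_1$ to $q_2$.

Fix a realization $\rho\in A\cap B$, and write $T_A$, $T_B$, $T_{A\cap B}$ for the tangent cones at $\rho$. With $K$ the ordering cone of $S$, we claim that
$$C_\rho=\pi(T_A\cap T_B)+K. \tag{3}$$

In the first three rows, the points of both blocks are box-interior. For series, this uses that $q$ is an input of a semidifferentiable query. By (2), their TDPs are their tangent cones. Thus $C_\rho=\pi(T_A\cap T_B)$, and adding $K$ does not change a composite of TDPs.

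In the last row, let $K'$ be the ordering cone of $\mathbf d$. We have $T_A=A$, and lowering $q_1$ as before gives $C_\rho=\pi\bigl(A\cap(T_B+K')\bigr)$. The internal components of $K'$ lower $q_1$ and raise $q_2$, so they never help to satisfy $q_2\le q_1$. Setting them to zero gives (3).

*Step 2: Tangent directions can be realized simultaneously.* We show that
$$T_A\cap T_B=T_{A\cap B}. \tag{4}$$
The inclusion $\supseteq$ is part of (T1). For the converse, we choose a direction $e$.

- In the first three rows, exchange $A$ and $B$ if necessary so that $B$ comes from the block with the semidifferentiable query. Take $e$ from Lemma 3.3(a), extended by zero to the remaining variables.
- In the last row, take $e=p-\rho$, as in Lemma 3.3(b).

Let $v\in T_A\cap T_B$ and $\varepsilon>0$. Choose $h_k\downarrow0$ and $v_k\to v$ with $\rho+h_kv_k\in A$. By Lemma 3.3, applied in the coordinates of the block defining $B$, the points
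$$\rho+h_k(v_k+\varepsilon e)$$
lie in $B$ for large $k$. For large $k$ they also remain in $A$:

- for parallel and series, $e$ vanishes on the variables that $A$ constrains;
- for intersection, $e\in K$ and $\rho$ is box-interior, so (1) applies;
- for feedback, $e$ moves $q_1$ and $q_2$ equally.

Hence $v+\varepsilon e\in T_{A\cap B}$. Letting $\varepsilon\downarrow0$ proves (4).

*Step 3: Projection.* By (3) and (4), $C_\rho=\pi T_{A\cap B}+K$. For parallel and intersection, $\pi$ is the identity, which proves (i) and (iii).

For series and feedback, (T1) gives $C_\rho\subseteq S^T_z$ for every $\rho$. The set $S^T_z=T_S(z)$ is closed, so $C\subseteq S^T_z$. If the blocks are convex, then so is $A\cap B$, and (T3) gives
$$S-z=\pi\bigl((A\cap B)-\rho\bigr)\subseteq\pi T_{A\cap B}\subseteq C_\rho.$$
By (T2), $S^T_z=T_S(z)\subseteq\operatorname{cl}C_\rho\subseteq C$. This proves (iv), (v), and the final assertion. ∎

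The requirement in (iv) that $q$ be an input cannot be dropped, even for convex blocks.

**Example 4.3.** Let all variables range over $[-1,1]$, with no external functionalities or resources. Take $\mathbf d_1=\{(\theta_1,q)\mid q\ge\theta_1^2\}$ and $\mathbf d_2=\{(q,\theta_2)\mid q\le-\theta_2^2\}$. The two queries that *return* $q$ are semidifferentiable at the origin, with $b_k=b\pm h_ka_k^2$. The series composite is $\{0\}$, so $S^T_0=\{0\}$. The TDPs of the blocks impose only $\delta q\ge0$ and $\delta q\le0$, so $C=\mathbb R^2$.

Step 2 asks for no regularity of $A$, so it can be iterated. Consider blocks $\mathbf d_1,\dots,\mathbf d_m$ with separate parameters. Suppose that each wire identifies a resource of some $\mathbf d_i$ with a functionality of some $\mathbf d_j$, where $i<j$ and the two intervals agree. Each coordinate lies on at most one wire. Eliminating the wire variables gives a DP $S$. For a realization $\rho$, the same wiring of the TDPs, with no intermediate closures, gives a cone $C_\rho$.

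**Corollary 4.4 (Acyclic networks).** *Let $z\in S$ be box-interior. Let $\rho$ be a realization of $z$ at which every block's query from functionalities and parameters to resources is semidifferentiable. Then $\operatorname{cl}C_\rho\subseteq S^T_z$, with equality if all blocks are convex.*

*Proof.* In the space of all variables, let $B_j$ impose the constraint of block $j$, and let $\pi$ delete the wire variables. Every wire is an input of a semidifferentiable query, so all block points are box-interior and $C_\rho=\pi\bigl(\bigcap_jT_{B_j}\bigr)$. The resources of block $j$ occur in no earlier block. Step 2 therefore applies to $A=\bigcap_{i<j}B_i$ and $B=B_j$. Induction gives $\bigcap_jT_{B_j}=T_{\bigcap_jB_j}$, and Step 3 finishes the proof. ∎

## V. Conclusion

The two kinds of regularity in [3] serve the same purpose. Semidifferentiability with monotonicity, and convexity with an interior point, each provide a direction of slack. That direction yields the intersection identity (4), and the parallel, intersection, series, and feedback rules follow by projection. Corollary 4.4 covers one class of networks in the system-level question raised in [3]. We do not address commutation for general networks or at boundary operating points.

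## Appendix A. Closure under composition

This appendix is not used above. Bonomi et al. [3] clip coordinates in Lemma 3.4 and in their first appendix. We use the same device to characterize TDPs, which shortens the proof of their closure theorem.

**Proposition A.1 ([3, Theorem 4.5]).** *Let $S$ be a composite as in Definition 2.2, and let $z$ be any point of $S$. The tangential composite $C$ at $z$ is the TDP at $z$ of some DP in the box of $S$.*

*Proof.* For a point $z$ of a box $X$, the cone $W=T_X(z)$ is a product of lines and half-lines. It contains $X-z$ and agrees with it near $0$. Let $c$ be the coordinatewise projection onto $W$. Call a closed cone $D$ *admissible* if $D+K=D$ and
$$c(v)\in D,\qquad v-c(v)\in K\qquad\text{for all }v\in D.$$

*Every TDP is admissible.* For $u\in W$ and $\kappa\in K$, each coordinate of $c(u+\kappa)$ lies between those of $u$ and $u+\kappa$. Hence
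$$c(u+\kappa)-u\in K,\qquad u+\kappa-c(u+\kappa)\in K. \tag{5}$$
Let $u\in T_{\mathbf d}(z)$, with $h_k\downarrow0$, $u_k\to u$, and $z+h_ku_k\in\mathbf d$. For large $k$, the point $z+h_kc(u_k+\kappa)$ lies in $X$, and hence in $\mathbf d$ by (5) and (1). Thus $c(u+\kappa)\in T_{\mathbf d}(z)$. Together with (5), this gives
$$\mathbf d^T_z=\{v\mid c(v)\in T_{\mathbf d}(z),\ v-c(v)\in K\},$$
which is closed and admissible.

*Composition preserves admissibility.* All requirements other than closedness survive products, intersections, and arbitrary unions. They survive closures because $c$ is continuous and $K$ is closed. They also survive connecting a wire: its two ends have the same interval and the same value in $\rho$, so $c$ sends equal variations to equal variations. Finally, $C$ is closed, either by definition or as a finite product, intersection, or union of closed sets.

*Every admissible cone is a TDP.* The set $(z+D)\cap X$ is a DP that agrees near $z$ with $z+(D\cap W)$. Since $D\cap W$ is a closed cone, the TDP of this set at $z$ is $(D\cap W)+K$. This is contained in $D+K=D$, and it contains every $v\in D$ because $v=c(v)+(v-c(v))$. ∎
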